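# A Factor-Two Ceiling for the Cyclic $r$-sets-Douglas-Rachford Algorithm on Random Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the experiments of Aragón Artacho, Censor and Gibali, the cyclic Douglas-Rachford algorithm with $r$-sets operators needs about half as many projections as its $2$-sets version. We show that in two settings little more can be gained. On consistent affine constraints drawn independently from an arbitrary distribution, the mean-square speed per projection improves by a factor of at most $2(r-1)/r$, and this constant is sharp for every $r$. For isotropic hyperplanes in $\mathbb R^n$ the best $r$ is asymptotic to $\sqrt{2n}$. On convex sets whose normals are nearly orthogonal within each block, the iterates follow those of cyclic projections through all sweeps, up to an additive error independent of the number of sets. Examples show that no such ceiling holds in general.

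## 1 Introduction

Let $C_0,\dots,C_{m-1}$ be closed convex subsets of a real Hilbert space $\mathcal H$ that have a common point. The convex feasibility problem (CFP) asks for such a point. Write $P_i$ for the projection onto $C_i$ and $R_i=2P_i-\mathrm{Id}$ for the reflection. The $r$-sets Douglas-Rachford (DR) operator of Censor and Mansour [6] is
$$\mathcal T_{C_0,\dots,C_{r-1}}:=\tfrac12(\mathrm{Id}+R_{r-1}\cdots R_1R_0).$$

Borwein and Tam [5] apply the classical operator, $r=2$, to consecutive pairs of sets. Aragón Artacho, Censor and Gibali [2] use blocks of $r$ sets, each beginning with the set on which the previous block ended. They prove convergence to a solution when the intersection has an interior point, and Barshad, Gibali and Reich [3] allow more general orders. The case for $r>2$ rests on experiments. On random slabs and random balls in $\mathbb R^{1000}$, the choices $r=10,20,50$ need about half the projections of $r=2$ [2, Section 4].

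How far can this factor be improved? An iteration costs $r$ projections and brings in $r-1$ new sets, so a sweep is cheaper than for $r=2$ by the factor $2(r-1)/r$. The question is whether long chains of reflections contribute anything beyond this saving. We prove the following.

* For consistent, independent, identically distributed affine constraints they contribute nothing in mean square. For every distribution, dimension and $r$, the gain is at most $2(r-1)/r$ (Theorem 3.1). The model covers a fixed system with sampled rows, and the first sweep of the cyclic algorithm on a random system.
* For isotropic hyperplanes in $\mathbb R^n$ we compute the gain exactly. It tends to $2(r-1)/r$ as $n\to\infty$, and its maximum over $r$ is $2-2\sqrt{2/n}+O(1/n)$ (Theorem 3.5).
* If the normals within each block are nearly orthogonal, the algorithm stays near cyclic projections through all sweeps (Theorem 4.3). This applies, with probability tending to one, to the random slabs of [2] when $r+\log m=o(n)$.

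The closest earlier work is that of Han, Su and Xie [7], who apply $r$-sets-DR operators to independent, non-overlapping blocks of equations. They bound the mean-square error from above, and observe by a scalar inequality that their bound is no better than the standard bound for the randomized Kaczmarz method [9]. A comparison of upper bounds does not decide which method is faster on a given system. Their formula for the expected iterate does yield a lower bound, but it can lose a factor of two in the exponent, which is the size of the effect under study.

We compare the true rates, both for the overlapping blocks of [2] and for the blocks of [7]. The description of the exact Kaczmarz error by an operator on matrices is due to Agaskar, Wang and Lu [1]. Theorem 4.3 extends, in approximate form, the observation in [5] that the $2$-sets algorithm started in $C_0$ is the method of cyclic projections.

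Section 2 fixes the notation. Sections 3 and 4 treat independent and nearly orthogonal constraints, respectively. Section 5 applies the results to the test problems of [2] and shows why hypotheses are needed.

## 2 Preliminaries

An operator $h:\mathcal H\to\mathcal H$ is *firmly nonexpansive* if $\langle hx-hy,x-y\rangle\ge\|hx-hy\|^2$ for all $x,y$. The following facts are standard; see [4, Chapter 4].

**Lemma 2.1.** *(i) The operators $P_i$, $\mathrm{Id}-P_i$ and $\mathcal T_{C_0,\dots,C_{r-1}}$ are firmly nonexpansive, and $R_i$ is nonexpansive.*

*(ii) If $h$ is firmly nonexpansive and $hc=c$, then $\|hx-c\|^2+\|x-hx\|^2\le\|x-c\|^2$.*

We state the algorithm for a sequence $(C_t)_{t\ge0}$ of sets. The cyclic algorithm of [2] is the case $C_t=C_{t\bmod m}$.

**Algorithm 2.2.** Fix $r\ge2$ and $x^0\in\mathcal H$. The $k$-th *block* consists of $C_{(r-1)(k-1)},\dots,C_{(r-1)k}$. Let $S_k$ be its $r$-sets-DR operator, and put
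$$x_r^0:=x^0,\qquad x_r^k:=S_kx_r^{k-1},\qquad p_r^k:=P_{(r-1)k}\,x_r^k .$$

As in [2], an iteration is charged $r$ projections. The point $p_r^k$ is the *shadow* of $x_r^k$, and is at least as close to every solution. The iterates of the method of successive projections are denoted by
$$z^t:=P_t\cdots P_1P_0x^0 .$$

**Definition 2.3.** Let $(C_t)_{t\ge0}$ be independent, identically distributed (i.i.d.) closed convex subsets of $\mathbb R^n$. Let $C$ be the set of points that belong to $C_0$ almost surely. We assume that the problem is *consistent*, meaning $C\ne\emptyset$, and place the origin in $C$. With $x^0$ standard Gaussian and independent of the sets, define
$$e_r(k):=\mathbb E\operatorname{dist}(p_r^k,C)^2,\qquad \rho_r:=\limsup_{k\to\infty}e_r(k)^{1/k},\qquad \gamma_r:=-\frac1r\log\rho_r .$$
We call $\gamma_r\in[0,\infty]$ the *speed per projection* and $\gamma_r/\gamma_2$ the *gain*.

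For affine sets only the second moments of $x^0$ matter. Drawing $x^0$ uniformly from a centred cube, as in [2], gives the same speeds.

Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and the norm $\|\cdot\|_F$. The operator norm is $\|\cdot\|$, and $\succeq$ is the semidefinite order.

## 3 The $r$-sets algorithm on independent affine constraints

**Theorem 3.1.** *Let $(C_t)_{t\ge0}$ be consistent i.i.d. affine subspaces of $\mathbb R^n$, and let $r\ge2$. Whenever $k\ge1$ and $kr$ is even,*
$$e_r(k)\ \ge\ \frac1n\,e_2\big((r-1)k\big).\tag{3.1}$$
*Moreover $\rho_r\ge\rho_2^{\,r-1}$, that is,*
$$\gamma_r\ \le\ \frac{2(r-1)}{r}\,\gamma_2 .\tag{3.2}$$

Inequality (3.1) involves only $C_0,\dots,C_{(r-1)k}$. It therefore holds for the cyclic algorithm on $m$ independent constraints as long as $(r-1)k<m$.

We prepare the proof with two lemmas. The sets are linear subspaces, and almost surely all the operators fix $C$ pointwise and leave $C^\perp$ invariant. There is nothing to prove if $C^\perp=\{0\}$. Otherwise we restrict to $C^\perp$, which does not increase $n$, and so assume that $C=\{0\}$.

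Let $P$ have the distribution of $P_0$. Then $R=2P-I$ is a symmetric orthogonal matrix. For $g=(g',g'')$ in the group $G:=(\mathbb Z/2\mathbb Z)^2$, define operators on $\mathbb R^{n\times n}$ by
$$U_gY:=R^{g'}YR^{g''},\qquad A_g:=\mathbb E\,U_g .$$
The $U_g$ are self-adjoint isometries and $U_{g+h}=U_gU_h$. Hence each $A_g$ is self-adjoint with spectrum in $[-1,1]$, and $A_0$ is the identity. Their average is
$$\Phi:=\frac14\sum_{g\in G}A_g,\qquad \Phi Y=\mathbb E[PYP].$$
Since $\langle Y,\Phi Y\rangle=\mathbb E\|PYP\|_F^2$, the operator $\Phi$ is positive semidefinite. Let $\rho\in[0,1]$ be its largest eigenvalue on the invariant subspace of symmetric matrices.

**Lemma 3.2.** *(i) There is a matrix $X\succeq0$ with $\|X\|_F=1$ and $\Phi X=\rho X$.*

*(ii) For all $k$, we have $p_2^k=z^k$ and $e_2(k)\le n\rho^{k+1}$.*

**Proof.** (i) Let $Y$ maximize $\langle Y,\Phi Y\rangle$ among symmetric matrices of norm one. Split it into its positive and negative parts, $Y=Y_+-Y_-$. As $\Phi Y_-\succeq0$, we have $\langle Y_+,\Phi Y_-\rangle\ge0$. Thus $X=Y_++Y_-$ is also a maximizer, and hence an eigenvector.

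(ii) From $P_kR_k=P_k$ we get $P_k\cdot\frac12(I+R_kR_{k-1})=P_kP_{k-1}$. Induction gives $p_2^k=z^k$. By independence,
$$e_2(k)=\mathbb E\|P_k\cdots P_0\|_F^2=\langle I,\Phi^{k+1}I\rangle\le n\rho^{k+1}.\qquad\blacksquare$$

We fix this $X$. The next lemma compares one average taken after $q$ reflections with $q$ projections.

**Lemma 3.3.** *For every integer $q\ge0$,*
$$\mu_q:=\frac14\sum_{g\in G}\langle X,A_g^qX\rangle\ \ge\ \rho^q .$$

**Proof.** Let $\nu$ be the average of the spectral measures of the four operators $A_g$ at $X$. It is a probability measure on $[-1,1]$ with
$$\int t^q\,d\nu=\mu_q,\qquad\int t\,d\nu=\rho,\qquad \nu(\{1\})\ge\tfrac14 .$$
Jensen's inequality settles even $q$, and $q=1$ is trivial. Let $q\ge3$ be odd.

*Case 1: $\rho\ge1/2$.* Put $f(t):=t^q-\rho^q-q\rho^{q-1}(t-\rho)$, so that $\int f\,d\nu=\mu_q-\rho^q$. By convexity, $f\ge0$ on $[0,1]$. On $[-1,0]$ the function $f$ is concave, so there $f(t)\ge|t|f(-1)$. Also
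$$\int_{[-1,0]}|t|\,d\nu=\frac12\Big(\int|t|\,d\nu-\rho\Big)\le\frac14 .$$
Therefore
$$\int f\,d\nu\ \ge\ \tfrac14f(1)+\tfrac14\min\{f(-1),0\}.$$
The right-hand side is nonnegative, because $f(1)\ge0$ and $f(1)+f(-1)=2(q-1)\rho^q\ge0$.

*Case 2: $\rho<1/2$.* Let $W$ be a product of $q$ independent copies of $R$, and let $T=\frac12(I+W)$. Then $\mathbb E[TXT^\top]=\frac14\sum_gA_g^qX$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mu_q=\mathbb E\|X^{1/2}TX^{1/2}\|_F^2\ \ge\ \mathbb E\langle X,X^{1/2}TX^{1/2}\rangle^2\ \ge\ \big(\operatorname{tr}(X^2\,\mathbb ET)\big)^2 .$$

Put $c_3=3/4$ and $c_q=1/2$ for $q\ge5$. Then $1+t^q\ge c_q(1+t)$ on $[-1,1]$. For $q=3$ this follows from $1-t+t^2\ge3/4$. For $q\ge5$, use $t^q\ge t$ on $[-1,0]$ and $t^q\ge0$ on $[0,1]$. Consequently
$$\mathbb ET=\tfrac12\big(I+(\mathbb ER)^q\big)\succeq c_q\,\mathbb EP .$$
Since $\operatorname{tr}(X^2\,\mathbb EP)=\mathbb E\|PX\|_F^2\ge\mathbb E\|PXP\|_F^2=\rho$, we obtain $\mu_q\ge c_q^2\rho^2$. Finally, $c_q^2\ge2^{2-q}\ge\rho^{q-2}$. $\blacksquare$

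Consecutive blocks share a set, so the operators $S_k$ are not independent. We handle this dependence with a transfer operator.

**Proof of Theorem 3.1.** Put $q=r-2$ and $B_d:=R_{(r-1)d}$. Then $S_d=\frac12(I+B_dW_dB_{d-1})$, where $W_d$ is the product of the $q$ inner reflections of the $d$-th block. Let
$$M:=P_{(r-1)k}\,S_k\cdots S_1\,P_0 .$$
Multiplication by $P_0$ does not increase the Frobenius norm, and $\|X\|_F=1$. Hence
$$e_r(k)\ \ge\ \mathbb E\|M\|_F^2\ \ge\ \langle X,\mathbb E[MXM^\top]\rangle .\tag{3.3}$$

Each of the $k+2$ factors of $M$ is an average of two matrices. Expanding, and using $B_d^2=I$, gives
$$M=2^{-k-2}\sum_{s_0,\dots,s_{k+1}\in\mathbb Z/2\mathbb Z}B_k^{s_{k+1}+s_k}\,W_k^{s_k}\,B_{k-1}^{s_k+s_{k-1}}\cdots W_1^{s_1}\,B_0^{s_1+s_0}.$$
In every term, each of the independent reflections now occurs once, with exponent $0$ or $1$. Taking expectations one reflection at a time, we find
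$$\mathbb E[MXM^\top]=4^{-k-2}\sum_{g_0,\dots,g_{k+1}\in G}A_{g_{k+1}+g_k}\,A_{g_k}^q\,A_{g_k+g_{k-1}}\cdots A_{g_1}^q\,A_{g_1+g_0}X.\tag{3.4}$$

Consider the space of families $Y=(Y_g)_{g\in G}$ of matrices, with inner product $\frac14\sum_g\langle Y_g,Y'_g\rangle$. On it define the self-adjoint operators
$$(KY)_g:=\frac14\sum_{h\in G}A_{g+h}Y_h,\qquad (DY)_g:=A_g^qY_g .$$
The constant family $\xi:=(X)_{g\in G}$ is a unit vector with $K\xi=\rho\xi$ and $\langle\xi,D\xi\rangle=\mu_q$. By (3.4), the right-hand side of (3.3) equals $\langle\xi,K(DK)^k\xi\rangle$.

The operator $K$ is positive semidefinite, since
$$\langle Y,KY\rangle=\frac1{16}\sum_{g,h}\mathbb E\langle U_gY_g,U_hY_h\rangle=\mathbb E\Big\|\frac14\sum_gU_gY_g\Big\|_F^2 .$$
Thus $N:=K^{1/2}DK^{1/2}$ is self-adjoint, and it is positive semidefinite when $r$ is even. If $kr$ is even, Jensen's inequality for the spectral measure of $N$ at $\xi$, followed by Lemma 3.3, gives
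$$e_r(k)\ \ge\ \rho\,\langle\xi,N^k\xi\rangle\ \ge\ \rho\,\langle\xi,N\xi\rangle^k=\rho\,(\rho\mu_q)^k\ \ge\ \rho^{(r-1)k+1}.\tag{3.5}$$

Together with Lemma 3.2(ii), this proves (3.1). For $r=2$ the same two estimates show that $\rho_2=\rho$. Now (3.5) gives $\rho_r\ge\rho_2^{r-1}$. $\blacksquare$

The proof also shows that $\rho$ is the exact mean-square rate per projection of $(z^t)$, the randomized Kaczmarz method. Removing the overlap between blocks does not beat this rate either.

**Corollary 3.4.** *Under the assumptions of Theorem 3.1, let $y^0=x^0$ and $y^k=\mathcal T_{C_{r(k-1)},\dots,C_{rk-1}}y^{k-1}$. For even $k\ge2$,*
$$\mathbb E\operatorname{dist}(y^k,C)^2\ \ge\ \frac1n\,\mathbb E\operatorname{dist}(z^{rk-1},C)^2 .$$

Both points cost $rk$ projections. For hyperplanes, $(y^k)$ is the method of [7] with relaxation parameter $1/2$ and arbitrary sampling probabilities.

**Proof.** The operator $\Psi:=\frac14\sum_gA_g^r$ is self-adjoint. As in (3.3), the left-hand side is at least $\langle X,\Psi^kX\rangle\ge\mu_r^k\ge\rho^{rk}$. Apply Lemma 3.2(ii). $\blacksquare$

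Call a random hyperplane $a^\perp$, with $\|a\|=1$, *isotropic* if $\mathbb E[aa^\top]=I/n$. This holds when $a$ is obtained by normalizing a uniform point of $[-1,1]^n$, as in [2].

**Theorem 3.5.** *For i.i.d. isotropic hyperplanes in $\mathbb R^n$, $n\ge3$, put $\lambda=1-2/n$ and $s=\lambda^{r-2}$. Then*
$$\rho_r=\frac{1+s+\sqrt{(1-s)^2+4\lambda^2s}}4 .\tag{3.6}$$
*As $n\to\infty$, uniformly in $r\ge2$,*
$$\frac{\gamma_r}{\gamma_2}=2-\frac2r-\frac{2n}r\log\cosh\frac rn+O\Big(\frac1n\Big).\tag{3.7}$$
*In particular, the constant in (3.2) is sharp for every $r$. The largest gain is $2-2\sqrt{2/n}+O(1/n)$, and every maximizer satisfies $r=(1+o(1))\sqrt{2n}$.*

**Proof.** Here $\mathbb ER=\lambda I$. Keep the notation $B_k,W_k$, and put
$$u_k=\mathbb E\|x_r^k\|^2,\qquad v_k=\mathbb E\langle x_r^k,B_kx_r^k\rangle,$$
so that $e_r(k)=(u_k+v_k)/2$. Write $x=x_r^{k-1}$ and $w=W_kB_{k-1}x$. Then $x_r^k=\frac12(x+B_kw)$ and $\|w\|=\|x\|$. Hence
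$$\|x_r^k\|^2=\tfrac12\big(\|x\|^2+\langle x,B_kw\rangle\big),$$
$$\langle x_r^k,B_kx_r^k\rangle=\tfrac14\big(\langle x,B_kx\rangle+\langle w,B_kw\rangle+2\langle x,w\rangle\big).$$
Since $B_k$, $W_k$ and the pair $(x,B_{k-1})$ are independent,
$$\begin{pmatrix}u_k\\v_k\end{pmatrix}=\frac12\begin{pmatrix}1&\lambda s\\ \lambda&s\end{pmatrix}\begin{pmatrix}u_{k-1}\\v_{k-1}\end{pmatrix},\qquad (u_0,v_0)=(n,\lambda n).$$
All entries are positive, so $\rho_r$ is the larger eigenvalue. This is (3.6). In particular $\rho_r\ge1/2$ and $\rho_2=1-1/n$.

Put $\sigma=1/n$ and $t=r\sigma$. Write $s=e^{-2\tau}$ and $b=(1+s)/2=e^{-\tau}\cosh\tau$. The characteristic equation is $\rho_r=b-s\sigma(1-\sigma)/\rho_r$. It gives $\rho_r=b\,(1-s\sigma/b^2+O(\sigma^2))$, and so
$$-\log\rho_r=\tau-\log\cosh\tau+\sigma-\sigma\tanh^2\tau+O(\sigma^2).$$
Now $\tau=t-2\sigma+O(\sigma t)$ and $\tanh^2\tau\le\tau=O(t)$. Between $\tau$ and $t$ the derivative of $\log\cosh$ is $O(\min\{1,t\})$. Therefore
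$$-\log\rho_r=t-\sigma-\log\cosh t+O(\sigma t).$$
Division by $r\gamma_2=\frac t2(1+O(\sigma))$ proves (3.7).

A maximizer exists because $\gamma_r\le(\log2)/r$. The function $\varphi(t)=t^{-1}\log\cosh t$ is increasing, and $\varphi(t)=t/2+O(t^3)$. Comparison with $r=\lceil\sqrt{2n}\rceil$ shows that a maximizer satisfies
$$1/r+\varphi(r/n)\le\sqrt{2/n}+O(1/n).$$
This forces $r=O(\sqrt n)$. The left-hand side then equals
$$\sqrt{2/n}+\Big(r^{-1/2}-\sqrt{r/(2n)}\Big)^2+O(n^{-3/2}),$$
and the remaining assertions follow. $\blacksquare$

**Remark 3.6.** In the isotropic case, varying $r$, relaxing the operators or adding momentum cannot lift the gain above $2$. Consider a method whose schedule and coefficients are fixed in advance. Suppose that it visits the sets in order, never returns to one it has left, and forms points only by affine combinations and by projections onto the current set.

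Let $\mathcal A_t$ consist of the deterministic affine combinations of the points formed before $C_t$ is first used. As $P_t$ is linear and idempotent, every $x\in\mathcal A_{t+1}$ satisfies $P_tx=P_tx'$ for some $x'\in\mathcal A_t$. Thus
$$\mathbb E\|x\|^2\ge\mathbb E\|P_tx'\|^2=(1-1/n)\,\mathbb E\|x'\|^2 .$$
After $j$ projections the mean-square error is at least $n(1-1/n)^j$, so the speed is at most $2\gamma_2$.

## 4 The $r$-sets algorithm on nearly orthogonal constraints

In this section $(C_t)_{t\ge0}$ is any deterministic sequence of closed convex subsets of $\mathcal H$ with $C:=\bigcap_tC_t\ne\emptyset$. In particular, it may be cyclic. Put $\Delta:=\operatorname{dist}(x^0,C)$, and let $\mathbb B$ be the closed ball of radius $\Delta$ about the point of $C$ nearest to $x^0$. By Lemma 2.1, every $P_t$, $R_t$ and $S_k$ maps $\mathbb B$ into itself. When discussing one block we number its sets $1,\dots,r$.

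**Definition 4.1.** A block has *coherence at most $\ell$* if, for all $u_j,v_j\in(\mathrm{Id}-P_j)(\mathbb B)$,
$$\Big|\sum_{i<j}\langle u_i,v_j\rangle\Big|\le\ell\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

A *slab* is a set $\{x:\langle a,x\rangle\in J\}$, where $\|a\|=1$ and $J$ is a nonempty closed interval. Hyperplanes and half-spaces are included. For a block of slabs with normals $a_1,\dots,a_r$, let $L$ be the strictly lower triangular matrix with $L_{ji}=\langle a_j,a_i\rangle$ for $i<j$. Such a block has coherence at most $\|L\|$.

**Lemma 4.2.** *Fix a block, with $r$-sets-DR operator $S$, and points $x,z\in\mathcal H$. Put $y_1=x$, $z_1=z$ and*
$$u_j=y_j-P_jy_j,\quad y_{j+1}=R_jy_j,\quad v_j=z_j-P_jz_j,\quad z_{j+1}=P_jz_j .$$
*Let $w_j=u_j-v_j$ and $s_j=\sum_{i<j}u_i$. Then $Sx=x-\sum_ju_j$, and*
$$\|Sx-P_r\cdots P_1z\|^2\le\|x-z\|^2-\sum_{j=1}^r\big(\|w_j\|^2+2\langle w_j,s_j\rangle\big).\tag{4.1}$$

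**Proof.** We have $y_j=x-2s_j$, so $Sx=x-s_{r+1}$. Put $d_j:=x-s_j-z_j$. Then $d_{j+1}=d_j-w_j$ and $y_j-z_j=d_j-s_j$. Firm nonexpansiveness of $\mathrm{Id}-P_j$ gives $\langle w_j,d_j-s_j\rangle\ge\|w_j\|^2$. Hence
$$\|d_{j+1}\|^2=\|d_j\|^2-2\langle w_j,d_j\rangle+\|w_j\|^2\le\|d_j\|^2-\|w_j\|^2-2\langle w_j,s_j\rangle .$$
Sum over $j$. $\blacksquare$

The error in (4.1) is quadratic in the steps. Since the squared steps are summable, the total error stays bounded however many sweeps are made.

**Theorem 4.3.** *Let $0\le\ell<1/2$, and suppose that one of the following holds.*

*(i) Every block has coherence at most $\ell$. In this case put $\delta=2\sqrt{\ell/(1-2\ell)}$.*

*(ii) The sets are slabs and $\|L\|\le\ell$ for every block. In this case put $\delta=\ell/\sqrt{1-2\ell}$.*

*Then, for all $k\ge1$,*
$$\|x_r^k-z^{(r-1)k}\|\le\delta\Delta\qquad\text{and}\qquad\|x_r^k-x_2^{(r-1)k}\|\le2\delta\Delta .$$

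**Proof.** Apply Lemma 4.2 to the first block with $x=z=x^0$. For $2\le d\le k$, apply it to the $d$-th block with $x=x_r^{d-1}$ and $z=z^{(r-1)(d-1)}$. In each case $P_r\cdots P_1z=z^{(r-1)d}$, because repeating a projection has no effect. Adding the inequalities gives
$$\|x_r^k-z^{(r-1)k}\|^2\le-\sum\big(\|w_j\|^2+2\langle w_j,s_j\rangle\big),\tag{4.2}$$
where the sum runs over all positions in the first $k$ blocks.

Let $U=\sum\|u_j\|^2$ and $V=\sum\|v_j\|^2$ over the same range. Within a block, coherence gives
$$\|x-Sx\|^2=\Big\|\sum_ju_j\Big\|^2\ge(1-2\ell)\sum_j\|u_j\|^2 .$$
Lemma 2.1(ii), summed along the two sequences, now yields
$$U\le\Delta^2/(1-2\ell),\qquad V\le\Delta^2 .$$

In case (i), the right-hand side of (4.2) is at most
$$2\Big|\sum\langle u_j,s_j\rangle\Big|+2\Big|\sum\langle v_j,s_j\rangle\Big|\le2\ell\big(U+\sqrt{UV}\big)\le\delta^2\Delta^2 .$$

In case (ii), $w_j$ is a multiple of $a_j$, and $u_j=t_ja_j$ for a vector $t\in\mathbb R^r$ depending on the block. Completing the square,
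$$-\|w_j\|^2-2\langle w_j,s_j\rangle\le\langle a_j,s_j\rangle^2=(Lt)_j^2 .$$
So the right-hand side of (4.2) is at most $\ell^2U\le\delta^2\Delta^2$.

This proves the first estimate. Any two consecutive sets lie in a common block, and $0\in(\mathrm{Id}-P_j)(\mathbb B)$. Each hypothesis therefore holds for blocks of length $2$ with the same $\ell$. The second estimate follows by the triangle inequality. $\blacksquare$

**Remark 4.4.** The point $x_r^k$ costs $rk$ projections and $x_2^{(r-1)k}$ costs $2(r-1)k$. Up to the error $2\delta\Delta$, the two algorithms thus reach the same points at costs in the ratio $2(r-1)/r$. The theorem can be restarted at any iterate, with $\Delta$ replaced by the current distance to $C$. Its error is additive, so it does not identify the asymptotic rate on a fixed problem.

## 5 Demonstrations

We begin with the two families of test problems in [2].

**Example 5.1 (Linear CFPs).** Take $m\ge r$ slabs in $\mathbb R^n$ with a common point, in cyclic order. Let their normals be obtained by normalizing independent uniform points of $[-1,1]^n$. The intervals are arbitrary. We claim that for $0<\ell<1/2$,
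$$\mathbb P\big(\|L\|>\ell\text{ for some block}\big)\le m\,e^{-n/72}+2m\,81^r e^{-n\ell^2/64}.\tag{5.1}$$

By Hoeffding's inequality, a uniform point of the cube has squared norm below $n/4$ with probability at most $e^{-n/72}$. Condition on the absolute values of all coordinates, and suppose that none of these $m$ events occurs. The signs remain independent, and every coordinate of a normal has square at most $4/n$. Hence $\mathbb E\,e^{\langle a_j,v\rangle}\le e^{2\|v\|^2/n}$ for all $v$.

Fix a block, and let $L_h$ be the leading $h\times h$ submatrix of $L$. For unit vectors $s,t\in\mathbb R^h$, put
$$b_j=\sum_{i<j}s_ia_i,\qquad Z_{s,t}=\sum_{j\le h}t_j\langle a_j,b_j\rangle\,\mathbf 1_{\{\|b_j\|^2\le2\}} .$$
Successive conditioning gives $\mathbb E\,e^{\theta Z_{s,t}}\le e^{4\theta^2/n}$, and so $\mathbb P(Z_{s,t}>\ell/2)\le e^{-n\ell^2/64}$.

If $\|L\|>\ell$, let $h$ be the first index with $\|L_h\|>\ell$. Then $\|b_j\|^2\le1+2\|L_{h-1}\|\le2$ for $j\le h$, so $Z_{s,t}=t^\top L_hs$. The unit sphere of $\mathbb R^h$ has a $1/4$-net of at most $9^h$ points, and $\|L_h\|\le2\max t^\top L_hs$ over pairs from this net [10, Chapter 4]. A union bound over these pairs, over $h\le r$ and over the at most $m$ distinct blocks proves (5.1).

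Suppose now that $r+\log m=o(n)$. By (5.1) and Theorem 4.3(ii),
$$\sup_{x^0\notin C}\ \sup_{k\ge1}\ \frac{\|x_r^k-x_2^{(r-1)k}\|}{\operatorname{dist}(x^0,C)}\longrightarrow0\quad\text{in probability}.$$

For the underlying equations, with $n=1000$ and independent rows, the explicit terms of (3.7) give gains of $1.79$, $1.88$ and $1.91$ for $r=10,20,50$. These values agree with the factor of about two reported in [2].

**Example 5.2 (Quadratic CFPs).** Let the sets be balls that contain the origin and have centres $c_t\ne0$. Suppose that $2\|x^0\|\le\eta\|c_t\|$ for all $t$, where $\eta<1$. Every $y\in\mathbb B$ has $\|y\|\le2\|x^0\|$. Hence $y-P_ty$ is a multiple of a unit vector within $2\eta$ of $-c_t/\|c_t\|$.

Inner products of these unit vectors differ by at most $4\eta$ from those of the directions of the centres. A block therefore has coherence at most $\|L\|+4r\eta$, where $L$ is formed from those directions. For centres drawn independently and uniformly from a centred cube, as in [2], the bound (5.1) controls $\|L\|$. When $\|L\|$ is small, Theorem 4.3(i) thus applies from any iterate that is close enough to the origin. It says nothing about the earlier phase of a run.

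The last two examples show that Theorem 3.1 needs independence, the mean-square criterion and affine sets.

**Example 5.3 (Ordered equations, and single trajectories).** Let $r\ge4$ be even, and take two lines through the origin of $\mathbb R^2$ at the angle $\pi/r$. If the lines alternate, the product of the reflections in a block is $-\mathrm{Id}$, and so $x_r^1=0$. The shadows of the $2$-sets algorithm only shrink by the factor $\cos(\pi/r)$ in each iteration. Thus there is no ceiling for general orders.

If the two lines are instead drawn independently with equal probabilities, some block almost surely alternates. The $r$-sets algorithm then terminates almost surely, while the $2$-sets algorithm almost surely does not. So (3.2) has no general analogue for almost sure rates.

**Example 5.4 (Independent inequalities).** Let $J\ge3$ be an integer, $r=2J+1$ and $\theta=\pi/J$. Let $H_1,H_2$ be closed half-planes whose intersection $C$ is a wedge of angle $\theta$ with vertex $0$. Draw each $C_t$ independently and uniformly from $\{H_1,H_2\}$. We show that $\gamma_r\ge c\,r\,\gamma_2$ for an absolute constant $c>0$. The mechanism is the finite termination of reflections discovered by Motzkin and Schoenberg [8].

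Tile the plane by $2J$ consecutive closed wedges $W_j$, $j\in\mathbb Z/2J\mathbb Z$, with $W_0=C$ and $H_1=W_{1-J}\cup\dots\cup W_0$. The *level* of a point is the least $|j|$ such that it lies in $W_j$, and is at most $J$. The reflection onto $H_1$ fixes $H_1$ and sends $W_j$ to $W_{1-j}$ for $1\le j\le J$. It therefore maps the plane into $H_1$ and lowers the level of every point outside $H_1$. The same holds for $H_2$.

Whenever the set changes inside a block, the current point is either in $C$ or outside the new set. After $J$ changes it lies in $C$. In that event, convexity gives $\operatorname{dist}(S_kx,C)\le\frac12\operatorname{dist}(x,C)$, and in any event the distance does not increase. The number of changes is binomial with parameters $2J$ and $1/2$, independently of the past. It is at least $J$ with probability at least $1/2$, so $\rho_r\le5/8$.

Now let $r=2$. With positive probability, $x^0\in C_0$ and $P_1x^0$ is a point of norm at least one on a boundary ray of $-C$. The algorithm is then the method of successive projections. Its iterates remain on the two boundary rays of $-C$, where the distance to $C$ equals the norm, and each step multiplies the norm by $1$ or $\cos\theta$. Hence $\rho_2\ge\cos^2\theta$.

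Returning to $r=2J+1$, we conclude that
$$\gamma_r\ge\frac{\log(8/5)}r,\qquad\gamma_2\le-\log\cos\theta\le\theta^2=\frac{4\pi^2}{(r-1)^2}.$$
Thus gains well above two do occur under the interior hypothesis of [2], here for inequalities whose normals are nearly opposite.
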